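# Stable Recovery of Block Sparse Signals from (2+ε)Kd Designed Measurements, for Blocks of at Least Logarithmic Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifying every signal with $K$ nonzero blocks of length $d$, out of $M\ge 2K$ blocks, takes at least $2Kd$ linear measurements. When $K\ll M$, the Gaussian threshold for mixed $l_2/l_1$ minimization is about $4Kd$, even for very long blocks. In this paper we show that an efficient and stable decoder can approach $2Kd$ if the matrix is designed for it. For every fixed $\varepsilon\in(0,1]$ and all $K,M,d$, we construct a structured random matrix with orthonormal blocks and $(2+\varepsilon)Kd+O_\varepsilon(K\log(eM/K))$ rows. A polynomial-time decoder, built from Block OMP and searches over boundedly many supports, recovers every block $K$-sparse signal exactly. It amplifies noise and model error by at most a polynomial in $1/\varepsilon$, whatever the dimensions. The leading constant is therefore optimal once $d$ is a large multiple of $\log(eM/K)$, and we prove that this order of block length is necessary. If a second, adaptive round of $O_\varepsilon(K\log(eM/K))$ measurements is allowed, $2+\varepsilon$ becomes $1+\varepsilon$.

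## I. Introduction

Let $\mathbf y=\mathbf D\mathbf x+\mathbf e$, where $\mathbf D$ is an $L\times N$ matrix and $\mathbf x$ consists of $M=N/d$ blocks of length $d$, at most $K$ of them nonzero. A basic question in compressed sensing is how much can be gained by exploiting this structure. Wang, Li, Zhang and Wang [1] approached it through block orthogonal matching pursuit (Block OMP) [2] and the block restricted isometry property (Block RIP) [3]. They proved exact recovery in $K$ steps when the isometry constant of order $K+1$ is below $1/(2\sqrt K+1)$. The sharp bound is $1/\sqrt{K+1}$ [4].

In terms of measurements, the gain is known up to a constant factor. Stable recovery is possible with $O(Kd+K\log(eM/K))$ rows [3, 5], and this order is optimal [6]. For long blocks, what remains is the constant in front of $Kd$, which uniqueness forces to be at least 2.

Reed–Solomon-type decoders attain $2Kd$ without using the blocks [7], but their sensitivity to noise is unbounded. Stojnic, Parvaresh and Hassibi [8] sought a robust and efficient method with the optimal count. They showed that mixed $l_2/l_1$ minimization with Gaussian measurements approaches it when $L/N\to1$ and the blocks are long. At other sampling rates, the long-block threshold for that method is $4Kd(1-K/M)$ [9]. Message passing does better on typical signals [10], but that is not a guarantee for all signals. To our knowledge, 4 is the best published constant for efficient, stable recovery of all block sparse signals when $K\ll M$.

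The main contribution of this paper is to reach the optimal constant with a designed matrix. Put $\nu=\log(eM/K)$. Theorem 1 gives a matrix with orthonormal blocks, and a decoder that runs in polynomial time for fixed $\varepsilon$, such that

$$L\le(2+\varepsilon)Kd+\Gamma K\nu \tag{1}$$

and, for all $\mathbf x$ and $\mathbf e$,

$$\|\hat{\mathbf x}-\mathbf x\|_2\le\Gamma\left(\|\mathbf e\|_2+\frac{\sigma_K(\mathbf x)}{\sqrt K}\right). \tag{2}$$

Here $\Gamma$ is polynomial in $1/\varepsilon$, and $\sigma_K(\mathbf x)$ is the $l_2/l_1$ distance from $\mathbf x$ to the block $K$-sparse signals. This is the form of guarantee that Block RIP provides in [3]. Theorem 2 halves the leading term using two rounds of measurements. Theorem 3 shows that both terms in (1) are needed, and that some polynomial growth of $\Gamma$ is unavoidable.

These results have three restrictions. The matrix is a structured random one, and we make no claim for Gaussian or prescribed matrices. It satisfies the lower Block RIP inequality of order $2K$ with a dimension-free constant, but we do not claim the upper one. The running time has an absolute exponent, but its constant is exponential in a power of $1/\varepsilon$.

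Our approach adapts the redistribution scheme of Alon, Edmonds and Luby [11], which Guruswami and Indyk [12] used to correct errors at nearly optimal rate over finite alphabets. Here the fraction $K/M$ may tend to zero, and Euclidean errors must be controlled independently of it. We also use hashing as in sparse sketches [13, 14], syndrome decoding over the reals [15], and Zhang's idea of running OMP for extra iterations [16]. The second round in Theorem 2 follows the principle of list decoding with side information [17].

Section II reviews the tools. Section III gives the construction, its analysis and the lower bounds. Section IV concludes.

*Notation:* Boldface letters denote vectors and matrices, $[M]=\{1,\dots,M\}$, and logarithms are natural. We write $X\lesssim Y$ if $X\le(2/\varepsilon)^CY$ for an absolute constant $C$. The symbol $O_\varepsilon$ allows any dependence on $\varepsilon$. Running time counts real arithmetic operations, square roots and comparisons.

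## II. Review of block sparsity, Block RIP and Block OMP

### A. Block sparsity

Let $\mathbf x[j]$ be the $j$th block of $\mathbf x$, and let $\mathbf D[j]$ be the corresponding block of columns of $\mathbf D$. A vector is block $K$-sparse if at most $K$ of its blocks are nonzero. For an index set $S$, the vector $\mathbf x_S$ keeps the blocks in $S$ and is zero elsewhere. Define

$$\|\mathbf x\|_{2,1}=\sum_j\|\mathbf x[j]\|_2,\qquad \sigma_K(\mathbf x)=\min_{|S|=K}\|\mathbf x-\mathbf x_S\|_{2,1}.$$

A matrix has *orthonormal blocks* if $\mathbf D[j]^T\mathbf D[j]=\mathbf I$ for every $j$. This normalization fixes the scale of the noise in (2).

### B. Block RIP

A matrix $\mathbf A$ has the Block RIP of order $a$ with constant $\delta<1$ if

$$(1-\delta)\|\mathbf v\|_2^2\le\|\mathbf A\mathbf v\|_2^2\le(1+\delta)\|\mathbf v\|_2^2$$

for every block $a$-sparse $\mathbf v$. Equivalently, the Gram matrix of any $a$ or fewer blocks is within $\delta$ of the identity in spectral norm. For arbitrary $\mathbf v$ it implies

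$$\|\mathbf A\mathbf v\|_2\le\sqrt2\left(\|\mathbf v\|_2+\|\mathbf v\|_{2,1}/\sqrt a\right). \tag{3}$$

To see this, sort the blocks by decreasing norm and split them into groups of $a$. Each group after the first has $l_2$ norm at most $1/\sqrt a$ times the mixed norm of the preceding group.

### C. Block OMP algorithm

---

**Algorithm 1 Block OMP**

**input:** matrix $\mathbf A$, data $\mathbf y$, number of steps $T$

**initialize:** $\Lambda^0=\varnothing$, $\mathbf u^0=\mathbf 0$, $\mathbf r^0=\mathbf y$

**for** $l=0,\dots,T-1$

1. Form $\Lambda^{l+1}$ by adding to $\Lambda^l$ an index $j$ that maximizes $\|\mathbf A[j]^T\mathbf r^l\|_2$.
2. Let $\mathbf u^{l+1}$ minimize $\|\mathbf y-\mathbf A\mathbf u\|_2$ over vectors with block support in $\Lambda^{l+1}$.
3. Set $\mathbf r^{l+1}=\mathbf y-\mathbf A\mathbf u^{l+1}$.

**output:** $\mathbf u^T$

---

## III. Construction and analysis using Block OMP

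Exhaustive search needs about two measurements per unknown, but is affordable only when there are few possible supports. Block OMP is efficient, but its guarantees require a larger constant. We spend almost all the measurements on small problems that can be searched, and use Block OMP to repair the small fraction of wrong answers.

Lemmas 1 and 2 supply the component matrices and the guarantee for Block OMP. After describing the construction, we prove Lemmas 3 and 4, and then the theorems.

**Lemma 1:** Consider matrices with $P$ orthonormal blocks of length $b$. Each of the following can be drawn at random with success probability at least 0.99.

(a) For $1\le a\le P$: a matrix with at most $C_1a(b+\log(eP/a))$ rows that has the Block RIP of order $401a$ with constant $1/10$. Here $C_1\ge1$ is absolute.

(b) For $\rho\in\{1,2\}$, $0<\eta\le1/10$, an integer $1\le s\le P/\rho$, and $b\ge1400\eta^{-2}\log(eP)$: a matrix $\mathbf V$ with $\lceil(\rho+\eta)sb\rceil$ rows such that $\|\mathbf V\mathbf z\|_2\ge(\eta/20)\|\mathbf z\|_2$ for all block $\rho s$-sparse $\mathbf z$.

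*Proof:* An $m\times r$ matrix with independent $\mathcal N(0,1/m)$ entries, $r\le m$, has all its singular values within $(\sqrt r+t)/\sqrt m$ of 1, except with probability $2e^{-t^2/2}$ [18]. Apply this to every set of $q\le P$ blocks of a Gaussian matrix with $m$ rows. With probability at least $1-2e^{-6}>0.99$, all these singular values lie in $[1-\theta,1+\theta]$, where

$$\theta=\frac{\sqrt{qb}+\sqrt{2q\log(eP/q)+12}}{\sqrt m}.$$

Suppose $\theta<1$, and replace each block $\mathbf A[j]$ by $\mathbf A[j](\mathbf A[j]^T\mathbf A[j])^{-1/2}$. The singular values then lie between $(1-\theta)/(1+\theta)$ and its reciprocal.

For (a), take $q=\min(401a,P)$ and the least $m$ for which $\theta\le1/50$. For (b), take $q=\rho s$. Then

$$\theta\le\sqrt{\frac{2}{2+\eta}}+\sqrt{\frac{14\log(eP)}{b}}\le1-\frac\eta5+\frac\eta{10},$$

so $(1-\theta)/(1+\theta)\ge\eta/20$. ∎

The next lemma is a block form of Zhang's theorem [16]. We include a proof, without optimizing the constants.

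**Lemma 2:** Suppose that $\mathbf A$ has orthonormal blocks and the Block RIP of order $401a$ with constant $1/10$. If $\mathbf u$ is block $a$-sparse and $\mathbf y=\mathbf A\mathbf u+\mathbf e$, then Block OMP with $T=400a$ gives $\|\mathbf u^T-\mathbf u\|_2\le25\|\mathbf e\|_2$.

*Proof:* Let $U^l$ index the nonzero blocks of $\mathbf u$ outside $\Lambda^l$, and let $\mu_l=\|\mathbf u_{U^l}\|_2$. The least squares property and the Block RIP give

$$\|\mathbf r^l\|_2\le1.05\mu_l+\|\mathbf e\|_2,\qquad\|\mathbf u-\mathbf u^l\|_2\le1.06\left(\|\mathbf r^l\|_2+\|\mathbf e\|_2\right).$$

This proves the claim if $\mu_T\le20\|\mathbf e\|_2$.

Suppose instead that $\mu_T>20\|\mathbf e\|_2$. Since $\mu_l$ is nonincreasing, $\|\mathbf r^l\|_2\le1.1\mu_l$ and $\|\mathbf u-\mathbf u^l\|_2\le1.25\mu_l$ for every $l\le T$. As $\mathbf r^l=\mathbf A(\mathbf u-\mathbf u^l)+\mathbf e$, every $U\subseteq U^l$ satisfies

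$$\|(\mathbf A^T\mathbf r^l)_U-\mathbf u_U\|_2\le0.1\|\mathbf u-\mathbf u^l\|_2+1.05\|\mathbf e\|_2\le\mu_l/5. \tag{4}$$

Divide the $T$ steps into consecutive phases. A phase that starts at $l_0$, with $\mu=\mu_{l_0}$, lasts as long as $\mu_l^2>\mu^2/2$. Sort the blocks in $U^{l_0}$ by decreasing norm. Let $q\ge1$ be the least integer such that the blocks after the first $q$ have energy (squared norm) at most $\mu^2/4$.

Throughout the phase, the unselected blocks among the first $q$ have energy above $\mu^2/4$. By (4), one of them has $\|\mathbf A[j]^T\mathbf r^l\|_2^2\ge0.09\mu^2/q$. The blocks are orthonormal, so each step reduces $\|\mathbf r^l\|_2^2$ by at least this amount. Since $\|\mathbf r^{l_0}\|_2^2\le1.21\mu^2$, the phase has at most $14q$ steps.

The blocks of rank $q$ or later have total energy above $\mu^2/4$, and each has energy at most $\mu^2/q$. Once this phase and the next two are complete, the unselected energy is at most $\mu^2/8$. Hence at least $q/8$ nonzero blocks of $\mathbf u$ are selected in these three phases.

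Each selection is counted at most three times, so the values of $q$ sum to at most $24a$ over all phases but the last three. Those contribute at most $3a$. Therefore $T\le14\cdot27a<400a$, a contradiction. ∎

### A. The matrix and the decoder

Fix $\varepsilon\in(0,1]$ and set

$$\eta=\frac{\varepsilon}{10},\qquad\gamma=\frac1{\lceil2C_1/\eta\rceil},\qquad\zeta=\Big(\frac\gamma8\Big)^4,$$

$$K_0=\Big\lceil\frac6{\eta^2\zeta}\Big\rceil,\qquad Q=\Big\lceil\frac{4K_0}\zeta\Big\rceil,\qquad b_0=\Big\lceil\frac{1400\log(eQ)}{\eta^2}\Big\rceil.$$

These numbers and their reciprocals are all $\lesssim1$. Let $n$ be the least multiple of $1/\gamma$ with $n\ge80\nu/(\eta^2\zeta)$, and put

$$b=\max\Big\{b_0,\Big\lceil\frac d{(1-\eta)n}\Big\rceil\Big\},\quad B=\max\Big\{1,\Big\lfloor\frac K{K_0}\Big\rfloor\Big\},\quad s=\Big\lfloor\frac{(1+\eta)K}B\Big\rfloor,\quad k=\lfloor\gamma K\rfloor.$$

Then $n\lesssim\nu$, $1\le K/B\le2K_0$ and $K/B\le s\le Q/2$. The construction has four random components.

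1. *A code for each block.* Lemma 1(a) with $a=\gamma n$ gives a matrix $\mathbf H$ with $n$ blocks of length $b$ and at most $2C_1\gamma nb\le\eta nb$ rows. Its kernel has dimension at least $d$. Choose a linear isometry $\mathbf E:\mathbb R^d\to\ker\mathbf H$, and call its $n$ pieces $\mathbf E_p:\mathbb R^d\to\mathbb R^b$.

2. *Hash functions.* For each *layer* $p\in[n]$ and each $j\in[M]$, choose $h_p(j)\in[B]\times[Q]$ independently and uniformly. If $h_p(j)=(i,c)$, we say that $j$ falls in *cell* $c$ of *bucket* $(p,i)$.

3. *A matrix for each bucket.* Lemma 1(b) with $\rho=2$ gives a matrix $\mathbf V$ with $Q$ blocks of length $b$.

4. *A repair matrix.* If $k\ge1$, Lemma 1(a) with $a=2k$ gives a matrix $\mathbf G$ with $M$ blocks of length $d$ and at most $\eta Kd+C_1K\nu$ rows.

The content $\mathbf z_{p,i}(\mathbf x)\in(\mathbb R^b)^Q$ of a bucket is defined by

$$\mathbf z_{p,i}(\mathbf x)[c]=\sum_{j:\,h_p(j)=(i,c)}\mathbf E_p\mathbf x[j].$$

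Since $\mathbf E$ is an isometry, the Cauchy–Schwarz inequality gives

$$\sum_{p,i}\|\mathbf z_{p,i}(\mathbf v)\|_{2,1}\le\sqrt n\,\|\mathbf v\|_{2,1}\qquad\text{for all }\mathbf v. \tag{5}$$

Let $\boldsymbol\Phi\mathbf x$ be the stack of all the vectors $\mathbf V\mathbf z_{p,i}(\mathbf x)$. Then $\boldsymbol\Phi[j]^T\boldsymbol\Phi[j]=\sum_p\mathbf E_p^T\mathbf E_p=\mathbf I$. Define

$$\mathbf D=\frac1{\sqrt2}\begin{bmatrix}\boldsymbol\Phi\\ \mathbf G\end{bmatrix}\ \text{ if }k\ge1,\qquad\mathbf D=\boldsymbol\Phi\ \text{ if }k=0.$$

In both cases $\mathbf D$ has orthonormal blocks. After rescaling, the data are

$$\mathbf y_{p,i}=\mathbf V\mathbf z_{p,i}(\mathbf x)+\mathbf e_{p,i},\qquad\mathbf y_G=\mathbf G\mathbf x+\mathbf e_G,$$

with total noise norm at most $\sqrt2\|\mathbf e\|_2$.

---

**Algorithm 2 Three-stage decoder**

**input:** the vectors $\mathbf y_{p,i}$ and $\mathbf y_G$

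1. For each bucket, find a block $s$-sparse $\hat{\mathbf z}_{p,i}$ that minimizes $\|\mathbf y_{p,i}-\mathbf V\hat{\mathbf z}_{p,i}\|_2$, by trying all $\binom Qs$ supports.
2. For each $j\in[M]$, let $\mathbf w_j\in(\mathbb R^b)^n$ list the estimated contents of the $n$ cells in which $j$ falls. Run Block OMP with matrix $\mathbf H$ and data $\mathbf H\mathbf w_j$ for $400\gamma n$ steps, obtaining $\hat{\mathbf f}_j$. Set $\tilde{\mathbf x}[j]=\mathbf E^T(\mathbf w_j-\hat{\mathbf f}_j)$.
3. Let $\mathbf x'$ keep the $\min(M,K+k)$ largest blocks of $\tilde{\mathbf x}$. Run Block OMP with matrix $\mathbf G$ and data $\mathbf y_G-\mathbf G\mathbf x'$ for $800k$ steps, obtaining $\hat{\mathbf u}$. If $k=0$, set $\hat{\mathbf u}=\mathbf 0$.

**output:** $\hat{\mathbf x}=\mathbf x'+\hat{\mathbf u}$

---

The decoder does not need to know the noise level.

### B. Recovery guarantees

Let $S\subseteq[M]$ have size $K$, and let $F$ be a set of buckets. A bucket is *overloaded* if more than $s$ elements of $S$ fall in it. A pair $(j,p)\in[M]\times[n]$ is *spoiled* if at least one of the following holds:

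- the bucket of $j$ in layer $p$ is overloaded;
- that bucket belongs to $F$;
- $h_p(j)=h_p(j')$ for some $j'\in S\setminus\{j\}$.

An index $j\in[M]$ is *bad* if it is in more than $\gamma n$ spoiled pairs.

**Lemma 3:** With probability at least 0.99, for every $S$ of size $K$ and every $F$ with $|F|\le\zeta nB$, at most $k$ indices are bad.

*Proof:* We first show that no $S$ overloads more than $\zeta nB$ buckets. If $B=1$, then $s\ge K$ and none is overloaded. Otherwise, fix $S$ and a set of $f=\lceil\zeta nB\rceil$ buckets. Their total load is a sum of independent Bernoulli variables with mean $fK/B\ge\zeta nK$. If all are overloaded, the total exceeds $1+\eta$ times its mean. By the Chernoff bound, this has probability at most $\exp(-\eta^2\zeta nK/3)$.

There are at most $e^{K\nu}$ choices of $S$. There are at most $2^{nB}\le\exp(\eta^2\zeta nK/6)$ sets of buckets, because $B\le K/K_0$. By the choice of $n$, the total failure probability is at most $e^{-12K\nu}$.

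It now suffices to treat the overloaded buckets and $F$ together as an arbitrary set $F'$ with $|F'|\le2\zeta nB$. Fix $S$, $F'$ and a set $J\subseteq[M]$ of size $\kappa=k+1$. Note that $\gamma K<\kappa\le K$.

In each layer, reveal the hash values of $S\setminus J$ first, and then those of $J$ one at a time. Call $(j,p)\in J\times[n]$ a *hit* if $j$ falls in a bucket of $F'$ or in a cell that is already occupied. Let $Y$ be the number of hits.

A spoiled pair in $J\times[n]$ that is not a hit is the first arrival in a cell that later receives a hit. Different such pairs use different cells. So $J\times[n]$ contains at most $2Y$ spoiled pairs. If every index in $J$ is bad, then $Y>\gamma n\kappa/2$.

Let $F'_p$ be the part of $F'$ in layer $p$. Given the earlier values, a hit in that layer has probability at most

$$\frac{|F'_p|}B+\frac{2K}{BQ}\le\frac{|F'_p|}B+\zeta.$$

These bounds sum to at most $3\zeta n\kappa$, so $\mathbb E\,e^Y\le\exp(6\zeta n\kappa)$. Since $\zeta\le\gamma/24$, Markov's inequality gives

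$$\Pr(Y>\gamma n\kappa/2)\le e^{-\gamma n\kappa/4}\le e^{-\gamma^2nK/4}.$$

There are at most $e^{2K\nu}$ pairs $(S,J)$. The number of sets $F'$ is at most

$$\exp\!\Big(2\zeta nB\log\frac e{2\zeta}\Big)\le\exp(3\sqrt\zeta\,nK)\le\exp(\gamma^2nK/8).$$

As $n\ge80\nu/\gamma^2$, the union bound gives $e^{-8K\nu}$. Finally, $e^{-12}+e^{-8}<0.01$. ∎

From now on, assume that all four random components have their stated properties. Given $\mathbf x$ and $\mathbf e$, let $S$ index $K$ largest blocks of $\mathbf x$, and write

$$\mathbf x_{\rm tail}=\mathbf x-\mathbf x_S,\qquad\omega=\|\mathbf e\|_2+\sigma_K(\mathbf x)/\sqrt K.$$

Each cell is shared by about $M/(BQ)$ blocks. Summing the errors over all blocks would therefore lose a factor that depends on $M/K$. The next lemma avoids this by bounding the error of each block separately and then truncating.

**Lemma 4:** Suppose that there are numbers $g_{p,i}\ge0$ with $\sum_{p,i}g_{p,i}\lesssim\sqrt{nK}\,\omega$, such that

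$$\|\hat{\mathbf z}_{p,i}-\mathbf z_{p,i}(\mathbf x_S)\|_2\le g_{p,i}$$

for every bucket that is not overloaded. Then stages 2 and 3 of Algorithm 2 give $\|\hat{\mathbf x}-\mathbf x\|_2\lesssim\omega$.

*Proof:* Put $\tau=(\zeta nB)^{-1}\sum g_{p,i}$. Since $K/B\le2K_0$, we have $\tau\lesssim\omega/\sqrt{nK}$. The set $F$ of buckets with $g_{p,i}>\tau$ has at most $\zeta nB$ elements. By Lemma 3, the set $J$ of bad indices has at most $k$ elements.

*Stage 2.* Let $j\notin J$. If $(j,p)$ is not spoiled, the content of its cell under $\mathbf x_S$ is exactly $\mathbf E_p\mathbf x_S[j]$, and it is estimated to within $\tau$. This holds whether or not $j\in S$. Hence

$$\mathbf w_j=\mathbf E\mathbf x_S[j]+\mathbf f+\mathbf f',$$

where $\mathbf f$ is block $\gamma n$-sparse and $\|\mathbf f'\|_2\le\sqrt n\,\tau$.

Because $\mathbf H\mathbf E=\mathbf 0$, the data given to Block OMP are $\mathbf H\mathbf f+\mathbf H\mathbf f'$. By (3), $\|\mathbf H\mathbf f'\|_2\lesssim\|\mathbf f'\|_2$. Lemma 2 then gives $\|\hat{\mathbf f}_j-\mathbf f\|_2\lesssim\sqrt n\,\tau$. Consequently there is $\xi\lesssim\omega/\sqrt K$ such that

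$$\|\tilde{\mathbf x}[j]-\mathbf x_S[j]\|_2\le\xi\qquad\text{for all }j\notin J. \tag{6}$$

*Truncation.* Let $I$ be the set of indices kept in $\mathbf x'$. Suppose $j\in S\setminus(I\cup J)$. Then $|I|=K+k$, while $S\cup J$ has at most $K+k$ elements and contains $j\notin I$. So $I$ contains an index outside $S\cup J$. By (6), the estimated block at that index has norm at most $\xi$. It follows that $\|\tilde{\mathbf x}[j]\|_2\le\xi$ and $\|\mathbf x_S[j]\|_2\le2\xi$.

Thus, outside $J$, the vector $\mathbf x_S-\mathbf x'$ has at most $3K$ nonzero blocks, each of norm at most $2\xi$.

*Stage 3.* Remove the $k$ largest blocks of $\mathbf x_{\rm tail}$. The remainder has mixed norm at most $\sigma_K(\mathbf x)$, and $l_2$ norm at most $\sigma_K(\mathbf x)/\sqrt{k+1}\lesssim\omega$. Collect the removed blocks and $(\mathbf x_S-\mathbf x')_J$ in a vector $\mathbf u$. Then $\mathbf u$ is block $2k$-sparse, and

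$$\mathbf x-\mathbf x'=\mathbf u+\mathbf v,\qquad\|\mathbf v\|_2+\|\mathbf v\|_{2,1}/\sqrt K\lesssim\omega.$$

If $k=0$, this is the claim. Otherwise $2k\ge\gamma K$, so (3) gives $\|\mathbf G\mathbf v\|_2\lesssim\omega$. The data given to Block OMP are $\mathbf G\mathbf u+(\mathbf G\mathbf v+\mathbf e_G)$. Lemma 2 yields $\|\hat{\mathbf u}-\mathbf u\|_2\lesssim\omega$, and $\hat{\mathbf x}-\mathbf x=\hat{\mathbf u}-\mathbf u-\mathbf v$. ∎

We can now prove the main result.

**Theorem 1:** There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, $\Gamma=(2/\varepsilon)^C$, $d\ge1$ and $1\le K\le M$. The matrix $\mathbf D$ constructed above has orthonormal blocks and

$$L\le(2+\varepsilon)Kd+\Gamma K\log(eM/K)$$

rows. With probability at least 0.96 over its construction, Algorithm 2 satisfies (2) simultaneously for all $\mathbf x\in\mathbb R^N$ and $\mathbf e\in\mathbb R^L$. In particular, it recovers every block $K$-sparse signal exactly from noiseless data. It uses $O_\varepsilon(L^3M)$ operations.

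*Proof:* We have $nb\le d/(1-\eta)+nb_0$ and $Bs\le(1+\eta)K$, and $\mathbf V$ has at most $(2+2\eta)sb$ rows. Therefore

$$L\le2(1+\eta)^2K\Big(\frac d{1-\eta}+nb_0\Big)+\eta Kd+C_1K\nu.$$

For $\eta\le1/10$, the coefficient of $Kd$ is at most $2+10\eta=2+\varepsilon$. The other terms are $\lesssim K\nu$.

Each of the four components fails with probability at most 0.01. Suppose that none fails. In a bucket that is not overloaded, $\mathbf z_{p,i}(\mathbf x_S)$ is block $s$-sparse, so it is a candidate in stage 1. Also $\|\mathbf V\mathbf z\|_2\le\|\mathbf z\|_{2,1}$ for all $\mathbf z$. Minimality of $\hat{\mathbf z}_{p,i}$ and Lemma 1(b) give

$$\|\hat{\mathbf z}_{p,i}-\mathbf z_{p,i}(\mathbf x_S)\|_2\le g_{p,i}:=\frac{40}\eta\Big(\|\mathbf z_{p,i}(\mathbf x_{\rm tail})\|_{2,1}+\|\mathbf e_{p,i}\|_2\Big).$$

By (5) and the Cauchy–Schwarz inequality,

$$\sum_{p,i}g_{p,i}\lesssim\sqrt n\,\sigma_K(\mathbf x)+\sqrt{nB}\,\|\mathbf e\|_2\le\sqrt{nK}\,\omega. \tag{7}$$

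Lemma 4 now proves (2).

For the running time, note that $L\ge nbK\ge Kd$. Stage 1 solves at most $nB2^Q$ least squares problems of size $O_\varepsilon(b)$, at total cost $O_\varepsilon(L^3)$. If the least squares factorizations are updated from step to step, stage 2 costs $O(M(nb)^3)$ and stage 3 costs $O(KLN+L^3)$. ∎

The clusters of nonzero coefficients need not follow a known partition.

**Corollary 1:** Let $1\le c\le t\le N$ and fix $\varepsilon\in(0,1]$. Consider the signals in $\mathbb R^N$ supported on at most $c$ intervals, of unknown positions and lengths, with total length at most $t$. There is a matrix with unit-norm columns and $(2+\varepsilon)t+O_\varepsilon(c\log(eN/t))$ rows from which all these signals can be recovered in polynomial time, with error $\lesssim\|\mathbf e\|_2$.

*Proof:* Use blocks of length $d=\lceil\varepsilon t/(20c)\rceil$, padding with zeros so that $M=\lceil N/d\rceil$. The support meets at most $K=\min(M,\lfloor t/d\rfloor+2c)$ blocks. Then $Kd\le(1+\varepsilon/10)t+2c$, $K\le22c/\varepsilon$ and $M/K\le N/t$. Apply Theorem 1 with $\varepsilon/2$. ∎

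The factor 2 was used only to make the answer in each bucket unique. With half as many rows, each bucket still yields a bounded list of candidates. A few further measurements resolve the list.

**Theorem 2:** For the parameters of Theorem 1, there is a two-round scheme with the following properties.

- The first round takes at most $(1+\varepsilon)Kd+\Gamma K\nu$ fixed measurements.
- The second takes $O_\varepsilon(K\nu)$ measurements, chosen from the results of the first.
- Every block of the combined matrix has spectral norm at most 1.

With probability at least 0.96 over the initial construction, (2) holds for every signal and every choice of noise, where $\mathbf e$ collects the noise of both rounds. The running time is polynomial for fixed $\varepsilon$.

*Proof:* In the first round, use $\boldsymbol\Phi$ and $\mathbf G$ as before, but take $\mathbf V$ from Lemma 1(b) with $\rho=1$. The coefficient of $Kd$ in the row count becomes at most $(1+2\eta)(1+\eta)/(1-\eta)+\eta\le1+\varepsilon$.

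For each bucket, compute the least squares solution on each of the $\binom Qs$ supports. Let the columns of $\mathbf W_{p,i}$ be an orthonormal basis for the span of these solutions. In the second round, observe

$$\mathbf y'_{p,i}=\mathbf W_{p,i}^T\mathbf z_{p,i}(\mathbf x)+\mathbf e'_{p,i}.$$

These are at most $nB2^Q=O_\varepsilon(K\nu)$ linear measurements of $\mathbf x$, and the blocks of their matrix have norm at most 1. Multiplying all measurement vectors by $1/\sqrt3$ gives the stated normalization and changes the noise scale by only a constant.

Set $\hat{\mathbf z}_{p,i}=\mathbf W_{p,i}\mathbf y'_{p,i}$. If the bucket is not overloaded, one of the supports contains that of $\mathbf z_{p,i}(\mathbf x_S)$. The corresponding least squares solution is within

$$\frac{20}\eta\Big(\|\mathbf z_{p,i}(\mathbf x_{\rm tail})\|_{2,1}+\|\mathbf e_{p,i}\|_2\Big)$$

of $\mathbf z_{p,i}(\mathbf x_S)$. The orthogonal projection of $\mathbf z_{p,i}(\mathbf x_S)$ onto the span is at least as close. Hence

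$$\|\hat{\mathbf z}_{p,i}-\mathbf z_{p,i}(\mathbf x_S)\|_2\lesssim\|\mathbf z_{p,i}(\mathbf x_{\rm tail})\|_{2,1}+\|\mathbf e_{p,i}\|_2+\|\mathbf e'_{p,i}\|_2.$$

Sum as in (7), run stages 2 and 3, and apply Lemma 4. ∎

Even a known support requires $Kd$ measurements, so the leading constant in Theorem 2 cannot be lowered below 1.

### C. Optimality

**Theorem 3:** Let $M\ge2K$, and let $\mathbf D$ have orthonormal blocks and $L<N$ rows. Suppose that some decoder, of any complexity, satisfies $\|\hat{\mathbf x}-\mathbf x\|_2\le\Gamma\|\mathbf e\|_2$ for all block $K$-sparse $\mathbf x$ and all $\mathbf e$. Then

$$L\ge2Kd,\qquad L\ge\Big(2+\frac2{\Gamma^2}\Big)Kd-d,\qquad L\ge\frac{K\log(eM/K)}{2\log(13\Gamma)}.$$

*Proof:* Apply the decoder to the midpoint of the measurements of two block $K$-sparse signals. This gives

$$\|\mathbf D\mathbf v\|_2\ge\|\mathbf v\|_2/\Gamma\qquad\text{for all block }2K\text{-sparse }\mathbf v. \tag{8}$$

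In particular, $\Gamma\ge1$ and $L\ge2Kd$.

Next let $t=\lfloor L/d\rfloor+1$, so that $2K<t\le M$. There is a unit vector $\mathbf v\in\ker\mathbf D$ supported on the first $t$ blocks. Let $U$ be a uniformly random subset of $[t]$ of size $2K$. The vectors $\mathbf D[j]\mathbf v[j]$ sum to zero and their squared norms sum to 1. Therefore

$$\mathbb E\|\mathbf D\mathbf v_U\|_2^2=\frac{2K}t\cdot\frac{t-2K}{t-1},\qquad\mathbb E\|\mathbf v_U\|_2^2=\frac{2K}t.$$

By (8), $\Gamma^{-2}\le(t-2K)/(t-1)\le(L/d+1-2K)/(2K)$. This is the second bound.

The third follows from a standard packing argument. Form $K$ disjoint groups of $q=\lfloor M/K\rfloor$ blocks. In each group, choose one block and set its first entry to $\pm1$, leaving all other entries zero. The average of $\|\mathbf D\mathbf x\|_2^2$ over these $(2q)^K$ signals is $K$. So at least half of them satisfy $\|\mathbf D\mathbf x\|_2\le\sqrt{2K}$.

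At most $2^K(2q)^{K/2}$ signals differ from a given one in $K/2$ or fewer groups. Greedy selection from that half thus gives at least $\frac12(q/2)^{K/2}$ signals at mutual distance at least $\sqrt K$. By (8), their images are $\sqrt K/\Gamma$-separated. Comparing volumes gives

$$\tfrac12(q/2)^{K/2}\le(1+2\sqrt2\,\Gamma)^L\le(4\Gamma)^L.$$

Since $\log(q/2)\ge\nu-3$ and $L\ge2K$, we obtain $K\nu/2\le L\log(4\Gamma)+2.2K\le L\log(13\Gamma)$. ∎

The third bound shows that $L=O(Kd)$ with bounded noise amplification forces $d$ to be at least of order $\log(eM/K)$. Theorem 1 therefore covers the whole feasible range of block lengths, up to a factor that depends on $\varepsilon$.

Now let $K$, $M/K$ and $d/\nu$ tend to infinity, and fix a large amplification $\Gamma$. Theorems 1 and 3 place the least possible ratio $L/(Kd)$ between $2+2\Gamma^{-2}$ and $2+2\Gamma^{-1/C}$ in the limit. This holds whether or not the decoder must run in polynomial time.

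For comparison, consider a scheme that must recover all conventional $Kd$-sparse signals with the same amplification. Theorem 3 with block length 1 shows that it needs at least $Kd\log(eM/K)/(2\log(13\Gamma))$ measurements.

## IV. Conclusion

We have determined the leading constant in the number of measurements needed for efficient, stable recovery of all block sparse signals, when the matrix may be designed and the block length is large compared with $\log(eM/K)$. The constant is 2 for fixed measurements and 1 with a second, adaptive round. In both schemes, Block OMP and Block RIP are applied only to two auxiliary matrices that correct a small fraction of errors, so their constants do not enter the leading term.

We leave open whether the constant 2 can be reached efficiently, at logarithmic block length, by a matrix that also satisfies the upper Block RIP inequality with a dimension-free constant. We also leave open whether the running time can be made polynomial in $1/\varepsilon$ with the same stability.
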